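# The Price of a Semisimple Eigenvalue in the Hard Case of Cubic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lieder reduced the cubic regularization subproblem in $n$ variables to one eigenvalue of a matrix pencil of order $2(n+1)$. In the strictly hard case this eigenvalue is defective. Perturbing the pencil by $\epsilon$ can then move it by a multiple of $\sqrt\epsilon$, although perturbing the problem data moves it only by $O(\epsilon)$. We determine, up to constant factors, the cost of removing this defect with a pencil that is affine in the Hessian. Suppose the eigenvalue must be semisimple for almost all strictly hard instances in which the smallest Hessian eigenvalue has multiplicity at most $k<n$. Then the least possible order is $\Theta(nk^{2/3})$, and the least number of Hessian vector products per application of the pencil is $\Theta(k^{2/3})$. Covering all these multiplicities thus takes order $\Theta(n^{5/3})$. The lower bounds allow spurious eigenvalues and assume no symmetry. The upper bounds are attained by an explicit pencil in which the wanted eigenvalue is still the rightmost finite one.

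**Key words:** Cubic Regularization, Generalized Eigenvalue Problem, Hard Case, Lower Bounds

## 1 Introduction

Given $g\in\mathbb R^n$, $H=H^T\in\mathbb R^{n\times n}$ and $\sigma>0$, the cubic regularization subproblem reads

$$\underset{s\in\mathbb R^n}{\text{minimize}}\;\; g^Ts+\tfrac12s^THs+\tfrac\sigma3\|s\|^3, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. Write $A(\lambda):=H+\lambda I$. By [3, Theorem 3.1], $s_*$ is a global minimizer if and only if

$$A(\lambda_*)s_*=-g,\qquad A(\lambda_*)\succeq0,\qquad\text{where }\lambda_*=\sigma\|s_*\|. \tag{2}$$

All global minimizers share the same $\lambda_*$. Lieder [8] proved that it is the rightmost eigenvalue of

$$M(\lambda)=\begin{pmatrix}0&0&-\lambda&-g^T\\0&\sigma I&0&-A(\lambda)\\-\lambda&0&\sigma&0\\-g&-A(\lambda)&0&0\end{pmatrix}.$$

This pencil is affine in $H$, and applying it to a vector takes two products with $H$. Its determinant is $\pm\varphi(\lambda)\det A(\lambda)^2$, where

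$$\varphi(\lambda):=\lambda^2-\sigma^2g^TA(\lambda)^{-2}g. \tag{3}$$

Let $d:=-A(\lambda_*)^+g$, so that $\sigma\|d\|\le\lambda_*$. We call an instance *generic* if $g\ne0$ and $A(\lambda_*)\succ0$. We call it *strictly hard of multiplicity $k$* if

$$\dim\ker A(\lambda_*)=k\ge1\qquad\text{and}\qquad\sigma\|d\|<\lambda_*.$$

In the latter case $\varphi$ extends to $\lambda_*$ with the value $\lambda_*^2-\sigma^2\|d\|^2>0$. Hence $\lambda_*$ has algebraic multiplicity $2k$. For a kernel vector $(v_1,v_2,v_3,v_4)$ of $M(\lambda_*)$, the second and fourth block rows give $v_2=v_1d$. The other two then give $\lambda_*^2v_1=\sigma^2\|d\|^2v_1$. So $v_1,v_2,v_3$ vanish, and the geometric multiplicity is only $k$. The possible loss of accuracy at a multiple eigenvalue is noted in [8, Sections 4.1 and 4.2], where it is handled by additional computations. We ask whether a different pencil can avoid the Jordan blocks, and how large it has to be.

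Pencils of this kind originate with Gander, Golub and von Matt [5]. Adachi, Iwata, Nakatsukasa and Takeda [1] developed them into a trust region solver, again with a separate treatment of the hard case. Jia and Wang [7] analyze iterative eigensolvers for that pencil outside the hard case, and Jia, Liang, Shen and Zhang [6] relate (1) to a quadratic eigenvalue problem. All these formulations have order $O(n)$. For polynomial systems, Noferini and Townsend [10] showed that particular reductions to eigenvalue problems can be much worse conditioned than the original problem. We know of no published superlinear lower bound for nondefective formulations of (1).

Our lower bound builds on the idea of Mignon and Ressayre [9] that a small determinantal representation limits the rank of a Hessian matrix. We use one further derivative. Its direction is chosen by the rank reduction of Barvinok [2] and Pataki [11], and its rank is controlled by an observation of Flanders [4]. Our upper bound encodes a computation in a determinant, a principle due to Valiant [12]. The difficulty there is to find a short computation that creates no Jordan chain.

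Section 2 contains the definitions, the new pencil and the main theorems. The lower bounds are proved in section 3 and the upper bounds in section 4. Section 5 draws the consequences for accuracy, and section 6 concludes.

## 2 Generalized Eigenvalue Problems

A *formulation* of order $N$ and degree $D$ is a real $N\times N$ pencil $P(\lambda)=K-\lambda L$ with two properties:

* The entries of $K$ and $L$ are polynomials of degree at most $D$ in the entries of $H$. Their coefficients are arbitrary Borel functions of $(g,\sigma)$.
* $\det P(\lambda_*)=0$ for every instance of (1).

We write $P(\lambda;H)$ when $H$ varies. The eigenvalue $\lambda_*$ is *semisimple* if its multiplicity as a root of $\det P$ equals $\dim\ker P(\lambda_*)$. In particular, this requires $\det P\not\equiv0$.

A formulation *uses $T$ products* if $P(\lambda)v$ can be computed from $v$ by a fixed sequence of linear operations, of which $T$ multiply a vector by $H$ and the others depend only on $(\lambda,g,\sigma)$. For $M$ we have $N=2n+2$, $D=1$ and $T=2$.

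Hard instances form a null set, so they need a measure of their own. For $1\le k<n$ consider

$$H=\gamma gg^T+BB^T-\lambda I,\qquad B\in\mathbb R^{n\times(n-k-1)}. \tag{4}$$

Let $\Omega_k$ be the open set of all $(\sigma,g,\lambda,\gamma,B)$ such that $\sigma,\gamma>0$, the matrix $(g\;\;B)$ has full column rank, and $\sigma\|(\gamma gg^T+BB^T)^+g\|<\lambda$. By (2), each point of $\Omega_k$ gives a strictly hard instance of multiplicity $k$ with $\lambda_*=\lambda$. Conversely, every such instance with $g\neq0$ arises in this way, with $\gamma=1/(g^TA(\lambda_*)^+g)$. We equip $\Omega_k$ with Lebesgue measure.

### 2.1 Basic Algorithm

Fix $1\le k\le n$, and put

$$p:=\lfloor k^{1/3}\rfloor,\qquad q:=\lceil k/p\rceil-1.$$

Let $E_j$ be the span of the first $j$ unit vectors $e_1,\dots,e_j$. In this subsection and in section 4, the indices of the unknowns range over $1\le i,j\le p$ and $1\le l\le q$. Set $f_{li}:=e_{lp+i}$ if $lp+i\le k$, and $f_{li}:=0$ otherwise.

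The unknowns are two scalars $t,t'$ and the vectors

$$s,\,x_{i\mu},\,r_\mu\in\mathbb R^n,\qquad y\in E_k,\quad z\in E_k^\perp,\qquad b_l,\,c_{ij}\in E_p,\quad \bar u_l,\,w_{ij}\in E_p^\perp.$$

We abbreviate

$$u_l:=\bar u_l+\sum_i(f_{li}^Ty)e_i,\qquad c_{ij0}:=-g^Tw_{ij},\qquad c_{ij\mu}:=e_\mu^Tc_{ij}\;\;(1\le\mu\le p),$$

$$\xi_\mu:=\sum_ie_i^Tx_{i\mu},\qquad\theta:=-g^Tz+\xi_0+\sum_{\mu=1}^pe_\mu^Tr_\mu.$$

With $A=A(\lambda)$, define $P_k(\lambda)$ as the coefficient matrix of the homogeneous linear system

$$\begin{aligned}
As&=-tg, &&&&\text{(5a)}\\
Az+y&=s, &&&&\text{(5b)}\\
Au_l&=b_l, &&&&\text{(5c)}\\
Aw_{ij}+c_{ij}&=\textstyle\sum_l(e_j^Tb_l)f_{li}, &&&&\text{(5d)}\\
Ax_{i\mu}&=\textstyle\sum_jc_{ij\mu}e_j &&(0\le\mu\le p), &&\text{(5e)}\\
Ar_\mu&=-(\xi_\mu+e_\mu^Ty)\,g &&(1\le\mu\le p), &&\text{(5f)}\\
\lambda t&=\sigma t',\quad\lambda t'=\sigma\theta. &&&&\text{(5g)}
\end{aligned}$$

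This matrix is affine in $\lambda$ and in $H$. Each vector equation introduces $n$ new scalar unknowns and needs one product with $H$. Since $q<k/p\le2k^{2/3}$, the number of vector equations is

$$T_k:=2+q+2p^2+2p\le8k^{2/3}.$$

Thus $P_k$ is square of order $nT_k+2$.

**Algorithm A1** Cubic regularization via a semisimple eigenvalue

1. **Input:** $k$ and an instance that is generic or strictly hard of multiplicity at most $k$.
2. **Rotate:** Draw an orthogonal matrix $Q$ from the Haar distribution, and form $P_k$ for the data $(Q^THQ,Q^Tg,\sigma)$.
3. **Compute:** The rightmost finite eigenvalue $\lambda_*$ of $P_k$ and its eigenspace.
4. **Select:** An eigenvector with $t=1$ and $\|s\|=\lambda_*/\sigma$.
5. **Output:** $s_*:=Qs$.

We can now state the main results.

**Theorem 2.1.** *Let $1\le k<n$, and let $P$ be a formulation of order $N$ and degree $D$. Suppose that $\lambda_*$ is semisimple on a subset of $\Omega_k$ of positive measure. Then*

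$$DN\ge\tfrac19(n-k)\,k^{2/3}.$$

*If $P$ uses $T$ products, then also $T\ge\frac19k^{2/3}$.*

**Theorem 2.2.** *Let $1\le k\le n$, and let $P_k$ be formed as in step 2.*

1. *For every instance and every $Q$, we have $\det P_k\not\equiv0$, the number $\lambda_*$ is an eigenvalue, and no finite eigenvalue has larger real part.*
2. *For a generic instance and every $Q$, the eigenvalue $\lambda_*$ is simple and Algorithm A1 returns the global minimizer.*
3. *For each strictly hard instance of multiplicity at most $k$, with probability one $\lambda_*$ is semisimple and the possible outputs of Algorithm A1 are exactly the global minimizers.*

**Corollary 2.3.** *Let $1\le k<n$. Among formulations of degree one for which $\lambda_*$ is semisimple almost everywhere on each of $\Omega_1,\dots,\Omega_k$, the least order $N$ and the least number of products $T$ satisfy*

$$\tfrac1{29}\,nk^{2/3}\le N\le8nk^{2/3}+2,\qquad\tfrac19k^{2/3}\le T\le8k^{2/3}.$$

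*Proof.* Apply Theorem 2.1 with multiplicity $k$ for $T$, and with multiplicity $\min(k,\lfloor n/2\rfloor)\ge k/2$ for $N$. Note that $18\cdot2^{2/3}<29$. By Theorem 2.2 and Fubini's theorem, almost every fixed $Q$ gives a formulation that meets the upper bounds. ■

Randomization does not circumvent Theorem 2.1, because every outcome below the stated bounds fails on almost all of $\Omega_k$.

## 3 Lower Bounds

The proof of Theorem 2.1 has two parts. We first compress the derivative of $P$ to the eigenspaces at a hard instance. The result is a linear matrix function that is singular on a family of ellipsoids and has small rank in rank one directions. We then show that this rank is at least $k^{2/3}/9$.

Both parts use a standard fact from perturbation theory.

**Lemma 3.1.** *Let $R(t)$ be a square matrix polynomial. Let the columns of $V$ and $W$ be bases of $\ker R(0)$ and $\ker R(0)^T$, of dimension $m\ge1$, and put $S:=W^TR'(0)V$.*

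1. *For small $t\ne0$, $\operatorname{rank}R(t)\ge\operatorname{rank}R(0)+\operatorname{rank}S$.*
2. *If $S$ is nonsingular, then $\det R$ vanishes to order exactly $m$ at $0$, and $\|R(t)^{-1}\|=O(1/|t|)$.*
3. *If $S$ is singular, then $\det R$ vanishes to higher order, and the smallest singular value of $R(t)$ is $O(|t|^2)$.*

*Proof.* Extend $V$ and $W$ to bases. In these bases $R(0)=\operatorname{diag}(R_0,0)$ with $R_0$ nonsingular. The off-diagonal blocks of $R(t)$ are $O(t)$. Block elimination, with factors that are analytic and invertible near $0$, therefore transforms $R(t)$ into $\operatorname{diag}(I,\,tS+O(t^2))$. All three claims follow. ■

### 3.1 Constructing a Reduced Pencil from a Semisimple Eigenvalue

Let $\mathbb S^k$ denote the real symmetric $k\times k$ matrices.

**Lemma 3.2.** *Under the assumptions of Theorem 2.1 there are $m\ge1$ and a linear map $\mathcal L:\mathbb S^k\times\mathbb R^k\to\mathbb R^{m\times m}$ such that*

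*(a) $\mathcal L(I,0)$ is nonsingular;*

*(b) $\mathcal L(C,Cz)$ is singular whenever $C\succ0$ and $\|z\|=1$.*

*Moreover, the number*

$$\rho:=\max\{\operatorname{rank}\mathcal L(bb^T,\tau b):b\in\mathbb R^k,\ \tau\in\mathbb R\} \tag{6}$$

*satisfies $\rho\le DN/(n-k)$. If $P$ uses $T$ products, then $\rho\le T$.*

*Proof.* By Fubini's theorem we can fix $(g,\sigma)$ such that $\lambda_*$ is semisimple for a set of parameters $(\lambda,\gamma,B)$ of positive measure. Put $j:=n-k$ and $R(\lambda,A):=P(\lambda;A-\lambda I)$. Let $r$ be the maximal rank of

$$R(\lambda,\gamma gg^T+BB^T) \tag{7}$$

over all real $\lambda,\gamma$ and all $B$ with $j-1$ columns. Let $r'\ge r$ be the corresponding maximum for $j$ columns.

The rank of (7) drops below $r$ only on a null set. We may thus fix a point of $\Omega_k$ at which $\lambda_*$ is semisimple and (7) has rank $r$. Write $A_*=\gamma gg^T+BB^T$ at this point. Let $V,W$ be bases of the right and left kernels of $R(\lambda_*,A_*)$. For a direction $(\dot\lambda,\dot A)\in\mathbb R\times\mathbb S^n$ define

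$$S(\dot\lambda,\dot A):=W^T\,\tfrac{d}{dt}R(\lambda_*+t\dot\lambda,A_*+t\dot A)\big|_{t=0}\,V.$$

**Definition of $\mathcal L$.** Let the columns of $Z\in\mathbb R^{n\times k}$ be an orthonormal basis of $\ker A_*$, and put $\beta:=(\lambda_*^2/\sigma^2-\|d\|^2)^{1/2}>0$. Since $A_*d=-g$ and $(g\;\;B)$ has full column rank, we have $B^Td=0$ and $g^Td=-1/\gamma$. Also $Z^Td=Z^Tg=0$. Hence $\ker B^T$ is spanned by $d$ and the columns of $Z$.

The linear map

$$(\dot\lambda,\dot A)\mapsto(C,h):=(Z^T\dot AZ,\;Z^T\dot Ad/\beta) \tag{8}$$

is onto $\mathbb S^k\times\mathbb R^k$. Suppose $(\dot\lambda,\dot A)$ lies in its kernel, and put $\dot\gamma:=d^T\dot Ad/(g^Td)^2$. The bilinear form $\dot A-\dot\gamma gg^T$ vanishes on $\ker B^T$. Therefore

$$\dot A=\dot\gamma gg^T+\dot BB^T+B\dot B^T$$

for some $\dot B$. The direction is thus tangent to a polynomial curve in the family (7), along which the rank is at most $r$. Lemma 3.1 gives $S(\dot\lambda,\dot A)=0$. Consequently $S$ factors through (8), and we write $S=\mathcal L(C,h)$.

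**Property (a).** Varying $\lambda$ with $H$ fixed corresponds to the direction $(1,I)$, which (8) maps to $(I,0)$. Semisimplicity and Lemma 3.1 give (a).

**Property (b).** Given $C\succ0$ and $\|z\|=1$, put

$$s:=d-\beta Zz,\qquad Y:=Z+\beta\,dz^T/\|d\|^2,\qquad\dot A:=YCY^T.$$

Then $\sigma\|s\|=\lambda_*$, $Y^TZ=I$, $Y^Td=\beta z$ and $Y^Ts=0$. For $t\ge0$ it follows that $A_*+t\dot A\succeq0$ and $(A_*+t\dot A)s=-g$. By (2), the instance with Hessian $H+t\dot A$ has the same $\lambda_*$. So $R(\lambda_*,A_*+t\dot A)$ is singular for all $t\ge0$. By Lemma 3.1, $S(0,\dot A)=\mathcal L(C,Cz)$ is singular.

**The bound $\rho\le DN/j$.** Every pair $(bb^T,\tau b)$ is the image under (8) of some $(0,aa^T)$. For $t>0$, adding $taa^T$ to $A_*$ amounts to appending a column to $B$. Lemma 3.1 therefore gives $\rho\le r'-r$.

Choose $\lambda',\gamma'$ and columns $a_1,\dots,a_j$ at which the rank $r'$ is attained. Some $r'\times r'$ minor $\pi(t_1,\dots,t_j)$ of

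$$R\Big(\lambda',\ \gamma'gg^T+\sum_{i=1}^jt_ia_ia_i^T\Big)$$

is then a nonzero polynomial, of degree at most $DN$. If $t_i=0$, this matrix has rank at most $r$. Indeed, this holds by definition when the other variables are nonnegative, so all minors of order $r+1$ vanish identically on $t_i=0$.

The submatrix defining $\pi$ thus has corank at least $r'-r$ on $t_i=0$. By Lemma 3.1, $t_i^{r'-r}$ divides $\pi$. This holds for each $i$, so $j(r'-r)\le DN$.

**The bound $\rho\le T$.** The $T$ vectors that are multiplied by $H$ in the evaluation of $P(\lambda_*;H)v$ depend linearly on $v$. If all of them are orthogonal to $a$, replacing $H$ by $H+taa^T$ changes no step of the evaluation. Hence $P(\lambda_*;H+taa^T)-P(\lambda_*;H)$ has rank at most $T$. Dividing by $t$ and letting $t\to0$ gives $\operatorname{rank}S(0,aa^T)\le T$. ■

### 3.2 Bounding the Rank of a Reduced Pencil

The next lemma is the source of the exponent $2/3$. Its idea is to imitate the scaling direction $(C,h)$ by a direction $(X,h)$ in which $X$ has rank $O(\sqrt\rho)$. Scaling changes $C^{-2}$ by a matrix of full rank, which the imitation cannot do.

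**Lemma 3.3.** *Let $\mathcal L:\mathbb S^k\times\mathbb R^k\to\mathbb R^{m\times m}$ be linear with properties (a) and (b), and let $\rho$ be given by (6). Then $k\le27\rho^{3/2}$.*

*Proof.* Property (a) implies $\rho\ge1$, so we may assume $k\ge2$. Taking $b=\epsilon h$, $\tau=1/\epsilon$ and $\epsilon\to0$ in (6) shows that $\operatorname{rank}\mathcal L(0,h)\le\rho$. By linearity,

$$\operatorname{rank}\mathcal L(X,h)\le(1+\operatorname{rank}X)\,\rho. \tag{9}$$

**Step 1: An entry of the inverse with a pole.** Put $F(C,h):=h^TC^{-2}h-1$. In this step we use the coordinates $(C,z)$ with $h=Cz$, so that $F=z^Tz-1$. Let $\Sigma:=\{C\succ0,\ F=0\}$.

A polynomial that vanishes on $\Sigma$ is divisible by $F$. To see this, divide by $F$ with respect to $z_1$. The remainder is affine in $z_1$ and has two roots for an open set of values of the other variables, so it is zero.

Write the determinant of $\mathcal L(C,Cz)$, which is a nonzero polynomial by (a), and each of its nonzero cofactors as a power of $F$ times a polynomial not divisible by $F$. As $\Sigma$ is a connected analytic manifold, it contains a point $\zeta_0$ at which none of the latter polynomials vanishes.

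Near $\zeta_0$, the matrix $\mathcal L$ is therefore invertible wherever $F\ne0$. Each nonzero entry of $\mathcal L^{-1}$ has the form $UF^{-\nu}$, with $\nu\in\mathbb Z$ and $U$ rational, analytic at $\zeta_0$ and nonzero there. By (b), $\mathcal L^{-1}$ is unbounded near $\zeta_0$. Hence there are constant vectors $v,w$ with

$$\psi:=w^T\mathcal L^{-1}v=UF^{-\nu},\qquad\nu\ge1. \tag{10}$$

We now return to the coordinates $(C,h)$. Define $y:=\mathcal L^{-1}v$ and $x:=\mathcal L^{-T}w$. The functions $x,y,U$ are homogeneous of degree $-1$ in $(C,h)$, and $F$ is homogeneous of degree $0$.

**Step 2: The Hessian of $\psi$.** Let $\nabla$ denote differentiation with respect to $h$. Put $\mathcal L_i:=\mathcal L(0,e_i)$, and for $\eta\in\mathbb R^m$ define the $m\times k$ matrices

$$J(\eta):=(\mathcal L_1\eta\;\cdots\;\mathcal L_k\eta),\qquad\tilde J(\eta):=(\mathcal L_1^T\eta\;\cdots\;\mathcal L_k^T\eta).$$

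Differentiating the inverse twice gives

$$\nabla^2\psi=G+G^T,\qquad G:=\tilde J(x)^T\mathcal L^{-1}J(y). \tag{11}$$

Let $\Gamma$ have maximal rank among the matrices $\mathcal L(0,h)$. Lemma 3.1, applied to $\Gamma+t\mathcal L_i$, shows that $\mathcal L_i$ maps $\ker\Gamma$ into $\operatorname{range}\Gamma$. This is the observation of Flanders [4], and it applies to the transposes as well. Since $\operatorname{rank}\Gamma\le\rho$, we obtain

$$\Gamma\eta=0\ \Rightarrow\ \operatorname{rank}J(\eta)\le\rho,\qquad\Gamma^T\eta=0\ \Rightarrow\ \operatorname{rank}\tilde J(\eta)\le\rho. \tag{12}$$

**Step 3: A direction of small rank.** Fix a point $\zeta=(C,h)$ near $\zeta_0$ with $F\neq0$. For $X\in\mathbb S^k$, let $\partial$ denote the derivative at $\zeta$ in the direction $(X,h)$. Consider the following conditions on $X$, with all functions evaluated at $\zeta$:

$$\Gamma(\partial y+y)=0,\quad\Gamma^T(\partial x+x)=0,\quad\partial U=-U,\quad\partial F=0,\quad\operatorname{tr}X=\operatorname{tr}C. \tag{13}$$

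They amount to at most $2\rho+3$ affine equations. By Euler's identity for homogeneous functions, $X=C$ satisfies them. Their positive semidefinite solutions thus form a nonempty compact convex set.

Let $X$ be an extreme point of this set, and let $\alpha$ be its rank. As in [2, 11],

$$\alpha(\alpha+1)/2\le2\rho+3. \tag{14}$$

Otherwise some nonzero symmetric $\Delta$ with range in $\operatorname{range}X$ would solve the homogeneous equations, and $X\pm\epsilon\Delta$ would both be feasible for small $\epsilon$. From now on $\partial$ refers to this $X$. We estimate the rank of

$$\Theta:=(\partial+2)\nabla^2\psi=\partial(\nabla^2\psi)+2\nabla^2\psi$$

in two ways.

**Step 4: The rank is small.** By the product rule,

$$(\partial+2)G=\tilde J(\partial x+x)^T\mathcal L^{-1}J(y)+\tilde J(x)^T\mathcal L^{-1}J(\partial y+y)-\tilde J(x)^T\mathcal L^{-1}\mathcal L(X,h)\mathcal L^{-1}J(y).$$

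The first two terms have rank at most $\rho$ each, by (12) and (13). The third has rank at most $(\alpha+1)\rho$, by (9). Hence (11) gives

$$\operatorname{rank}\Theta\le2(\alpha+3)\rho. \tag{15}$$

**Step 5: The rank is large.** From (10) and $\nabla^2F=2C^{-2}$ we get

$$F^{\nu+1}\nabla^2\psi=F\,\nabla^2U-2\nu UC^{-2}+\nabla F\,a^T+a\,\nabla F^T,$$

where $a:=-\nu\nabla U+\frac{\nu(\nu+1)U}{2F}\nabla F$. Apply $\partial+2$ to this identity, and use $\partial F=0$ and $\partial U=-U$. The result is

$$F^{\nu+1}\Theta=\big[F\,(\partial+2)\nabla^2U-2\nu UC^{-2}\big]-2\nu U\,\partial(C^{-2})+(\partial+2)(\nabla F\,a^T+a\,\nabla F^T).$$

The last term has rank at most $4$. The matrix $\partial(C^{-2})=-C^{-1}XC^{-2}-C^{-2}XC^{-1}$ has rank at most $2\alpha$.

Although $X$ depends on $\zeta$, it stays bounded, because $X\succeq0$ and $\operatorname{tr}X=\operatorname{tr}C$. As $U$ is analytic at $\zeta_0$, the bracket converges for $\zeta\to\zeta_0$ to the value of $-2\nu UC^{-2}$ at $\zeta_0$. That matrix is nonsingular. For $\zeta$ sufficiently close to $\zeta_0$ we conclude that

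$$\operatorname{rank}\Theta\ge k-2\alpha-4. \tag{16}$$

Finally, (14) gives $\alpha^2\le10\rho$. Together with (15) and (16) this yields

$$k\le2(\alpha+3)\rho+2\alpha+4\le(4\sqrt{10}+10)\rho^{3/2}\le27\rho^{3/2}.\qquad■$$

*Proof of Theorem 2.1.* Lemma 3.3 gives $\rho\ge k^{2/3}/9$ for the map of Lemma 3.2. Combine this with the two upper bounds on $\rho$ in Lemma 3.2. ■

## 4 Correspondence

We now prove Theorem 2.2. Rotation preserves $\lambda_*$, so we write $H,g$ for the rotated data. Let $A_j$ be the matrix obtained from $A$ by deleting its first $j$ rows and columns, with $\det A_n:=1$.

Regard $t$ as given. Then (5a)–(5f) is block triangular, with one diagonal block for each vector equation:

* The $(p+1)^2$ blocks from (5a), (5e) and (5f) equal $A$.
* The block from (5b) has determinant $\pm\det A_k$ and the same nullity as $A_k$.
* The $q+p^2$ blocks from (5c) and (5d) have determinant $\pm\det A_p$ and the same nullity as $A_p$.

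### 4.1 The Rightmost Eigenvalue

**Lemma 4.1.** *With $\varphi$ as in (3),*

$$\det P_k(\lambda)=\pm\,\varphi(\lambda)\,(\det A)^{(p+1)^2}\,\det A_k\,(\det A_p)^{q+p^2}. \tag{17}$$

*Proof.* Both sides are rational in $\lambda$, so it suffices to treat large real $\lambda$. Then all diagonal blocks are nonsingular, and (5a)–(5f) has a unique solution for each $t$.

Let $\hat s:=-A^{-1}g$ have entries $\hat s_1,\dots,\hat s_n$, and put $\hat s_0:=1$. Multiplying (5d) by $\hat s^T$ gives

$$\sum_{\mu=0}^p\hat s_\mu c_{ij\mu}=\sum_l(e_j^Tb_l)(\hat s^Tf_{li}).$$

By (5e), (5c) and $b_l\in E_p$, it follows that

$$A\sum_{\mu=0}^p\hat s_\mu x_{i\mu}=\sum_l(\hat s^Tf_{li})\,b_l=A\sum_l(\hat s^Tf_{li})\,u_l.$$

Cancel $A$, take the $i$-th entry and sum over $i$. This gives

$$\sum_{\mu=0}^p\hat s_\mu\xi_\mu=\sum_{l,i}(\hat s^Tf_{li})(f_{li}^Ty)=\sum_{\mu=p+1}^k\hat s_\mu\,e_\mu^Ty.$$

By (5f), $e_\mu^Tr_\mu=\hat s_\mu(\xi_\mu+e_\mu^Ty)$ for $1\le\mu\le p$. Therefore

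$$\theta=\hat s^TAz+\hat s^Ty=\hat s^Ts=t\|\hat s\|^2.$$

After elimination, (5g) is a $2\times2$ system in $(t,t')$ with determinant $\lambda^2-\sigma^2\|\hat s\|^2=\varphi(\lambda)$. Multiplying by the determinants of the diagonal blocks proves (17). ■

*Proof of Theorem 2.2, parts 1 and 2.* Let $\lambda\in\mathbb C$ have real part $a>\lambda_*$. Since $A(a)\succ0$, the matrices $A,A_k,A_p$ are nonsingular at $\lambda$. The spectral decomposition of $H$ gives

$$\sigma^2|g^TA(\lambda)^{-2}g|\le\sigma^2\|A(a)^{-1}A(\lambda_*)s_*\|^2\le\lambda_*^2<|\lambda|^2.$$

So (17) does not vanish at $\lambda$.

Because $g\in\operatorname{range}A(\lambda_*)$, the function $\varphi$ has no pole at $\lambda_*$. Either $A(\lambda_*)$ is singular, or $\varphi(\lambda_*)=0$ by (2). In both cases $\lambda_*$ is a root of (17).

For a generic instance all diagonal blocks are nonsingular at $\lambda_*$, and

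$$\varphi'(\lambda_*)=2\lambda_*+2\sigma^2g^TA(\lambda_*)^{-3}g>0.$$

Thus $\lambda_*$ is simple. An eigenvector has $t\ne0$, since $t=0$ forces all unknowns to vanish. By (5a), $s/t$ is the minimizer. ■

### 4.2 Treating the Hard Case

The Jordan blocks of $M$ arise because a solution of one singular system is used as the right-hand side of another, for which it need not be admissible. The system (5) is designed to prevent this.

Consider a strictly hard instance of multiplicity $\kappa\le k$. Put $A:=A(\lambda_*)\succeq0$ and $\mathcal N:=\ker A$. After the random rotation, with probability one,

$$\text{the orthogonal projection }\mathcal N\to E_j\text{ has rank }\min(\kappa,j)\text{ for all }j. \tag{18}$$

Since $A\succeq0$, the kernel of $A_j$ can be identified with $\mathcal N\cap E_j^\perp$. Under (18), $A_j$ is therefore nonsingular for $j\ge\kappa$.

**Lemma 4.2.** *Assume (18), and solve the equations (5a)–(5f) at $\lambda=\lambda_*$ in order. For every $t$, each equation is solvable, whichever solutions were chosen for the earlier ones.*

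*Proof.* Equations (5a) and (5f) are solvable because $g\in\operatorname{range}A$. Equation (5b) is solvable because $A_k$ is nonsingular.

Equation (5c) requires $Au_l\in E_p$. This is the optimality condition for minimizing $u_l^TAu_l$ over $\bar u_l\in E_p^\perp$. A nonnegative quadratic function attains its infimum, so a solution exists. Every solution satisfies

$$b_l\in E_p\cap\operatorname{range}A. \tag{19}$$

For (5d) and (5e) there are two cases.

**Case $\kappa\ge p$:** By (19), $b_l$ lies in $E_p$ and is orthogonal to $\mathcal N$. By (18), $\mathcal N$ projects onto $E_p$, so $b_l=0$. Thus (5d) is homogeneous, and hence solvable. Any solution has $w_{ij}^TAw_{ij}=-w_{ij}^Tc_{ij}=0$. It follows that $w_{ij}\in\mathcal N$, $c_{ij}=0$ and $g^Tw_{ij}=0$. So (5e) is homogeneous too.

**Case $\kappa<p$:** Now $A_p$ is nonsingular, and (5d) has a unique solution. The number $c_{ij\mu}$ is the value of a linear functional $\ell_\mu$ on the right-hand side of (5d), and $\ell_\mu$ does not depend on $i$ or $j$. The right-hand side of (5e) is therefore

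$$\sum_j\sum_l(e_j^Tb_l)\,\ell_\mu(f_{li})\,e_j=\sum_l\ell_\mu(f_{li})\,b_l.$$

By (19), it lies in $\operatorname{range}A$. ■

*Proof of Theorem 2.2, part 3.* Assume (18), and let $m$ be the sum of the nullities of the diagonal blocks at $\lambda_*$. The determinant of a shifted symmetric matrix vanishes to the order of its nullity, and $\varphi(\lambda_*)>0$. By (17), the algebraic multiplicity of $\lambda_*$ is $m$.

By Lemma 4.2, the solutions of (5a)–(5f), with $t$ and $t'$ free, form a space of dimension $m+2$. The two equations (5g) reduce this dimension by at most two. The geometric multiplicity is thus at least $m$. It cannot exceed the algebraic multiplicity, so $\lambda_*$ is semisimple.

By (2) and (5a), every output of Algorithm A1 is a global minimizer. Conversely, let $s$ be a global minimizer of the rotated problem. Put $t=1$ and $t'=\lambda_*/\sigma$, and extend $s$ to a solution of (5a)–(5f) by Lemma 4.2. By (18), $\mathcal N$ contains a vector with nonzero first entry. Adding a suitable multiple of it to $r_1$ achieves $\theta=\lambda_*^2/\sigma^2$, so that (5g) holds as well. Hence $s$ can be selected in step 4. ■

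## 5 Consequences for Accuracy

A backward stable eigensolver returns exact eigenvalues of a nearby pencil. The following statement compares such a perturbation with a perturbation of the problem. Its last two parts are standard consequences of Lemma 3.1.

**Proposition 5.1.** *Fix a strictly hard instance and a formulation $P$. The following hold as $\epsilon\to0$, with constants that depend on both.*

1. *Changing $H$ (symmetrically) and $g$ by at most $\epsilon$ in norm changes $\lambda_*$ by $O(\epsilon)$.*
2. *Suppose $\lambda_*$ is semisimple, and change $K$ and $L$ by at most $\epsilon$. Then all eigenvalues in a fixed small disc around $\lambda_*$ lie within $O(\epsilon)$ of $\lambda_*$.*
3. *Suppose $\lambda_*$ is not semisimple. Then there is $c>0$ such that some change of $K$ of norm at most $\epsilon$ makes $\lambda_*+c\sqrt\epsilon$ an eigenvalue.*

*Proof.* Mark the perturbed quantities by a tilde. By (2), $\tilde\lambda_*\ge-\lambda_{\min}(\tilde H)\ge\lambda_*-\epsilon$. For the other direction put

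$$\tilde A:=\tilde H+(\lambda_*+\epsilon)I\succeq0,\qquad r:=\tilde g+\tilde Ad,$$

so that $\|r\|\le(1+2\|d\|)\epsilon$. If $\tau:=\tilde\lambda_*-\lambda_*-\epsilon$ is positive, then

$$\lambda_*/\sigma\le\|\tilde s_*\|=\|(\tilde A+\tau I)^{-1}(\tilde Ad-r)\|\le\|d\|+\|r\|/\tau.$$

Since $\|d\|<\lambda_*/\sigma$, this gives $\tau=O(\epsilon)$ and proves part 1.

At an eigenvalue $\lambda$ of the perturbed pencil in the disc, the smallest singular value of $P(\lambda)$ is $O(\epsilon)$. In the semisimple case, Lemma 3.1 bounds it from below by a positive multiple of $|\lambda-\lambda_*|$. This proves part 2.

Otherwise, Lemma 3.1 shows that $P(\lambda_*+c\sqrt\epsilon)$ is within $O(c^2\epsilon)$ of a singular matrix. A sufficiently small $c$ gives part 3. ■

**Corollary 5.2.** *Let $1\le k<n$. Suppose a formulation has $DN<\frac19(n-k)k^{2/3}$, or uses fewer than $\frac19k^{2/3}$ products. Then it has the square root sensitivity of Proposition 5.1(3) at almost every point of $\Omega_k$.*

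*Proof.* Combine Theorem 2.1 with Proposition 5.1. ■

## 6 Conclusion

The defect of Lieder's pencil in the strictly hard case cannot be removed at comparable cost. Among pencils affine in the Hessian, semisimplicity for almost all strictly hard instances of multiplicity up to $k<n$ takes order $\Theta(nk^{2/3})$ and $\Theta(k^{2/3})$ Hessian vector products per application. Any formulation that is affine in $H$ and of order $O(n)$, or that uses a bounded number of products, fails at almost all such instances once their multiplicity $k\le n/2$ exceeds a constant. This supports treating the hard case outside the main eigenvalue problem, as is done in [1] and [8].

Our results concern exact semisimplicity. We do not claim uniform constants in Proposition 5.1, nor that Algorithm A1 is competitive in practice. The boundary case, in which $A(\lambda_*)$ is singular and $\sigma\|d\|=\lambda_*$, is covered only by part 1 of Theorem 2.2. Finally, our lower bounds also apply to a fixed pencil that is semisimple at every strictly hard instance, but we prove them to be sharp only when a null set of exceptions is allowed.
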